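# Free-Lunch Learning from a Conditionally Gaussian Variable: A Short Proof

Claude

*Autonomous unpublished manuscript*

A linear network that relearns some of its partly forgotten associations tends to recover the others too. Stone and Jupp (2007) called this *free-lunch learning* (FLL). Their main theorem is an explicit lower bound on its probability, which tends to one in large networks. We give a short proof of a stronger bound, for all isotropic input and noise distributions covered by their theorem. The proof rests on one observation: the noise that causes forgetting can be taken to be gaussian, and the amount of recovery is then conditionally gaussian with a positive mean. The same observation shows that FLL is more likely than not. Our argument also justifies the published constants, whose original derivation contains an error.

## 1 Introduction

Practice on one part of a forgotten body of knowledge can bring back parts that are not practiced. This has been reported in network simulations (Hinton & Plaut, 1987) and in people (Stone, Hunkin, & Hornby, 2001). Stone and Jupp (2007) analyzed the effect in linear networks that forget through isotropic weight noise. Of their four theorems, the central one is theorem 3, which shows that recovery becomes almost certain as the network grows.

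Their proof computes the variance of the amount of recovery and applies Chebyshev's inequality. It requires trace formulas for fourth moments on the sphere, applied first to the inputs and then to the noise, and a decomposition of the variance into two parts. A separate argument, by reflection and continuity, shows that the probability of FLL exceeds one half.

Here both results follow from a single representation. The only moments needed are those of scalar gaussian and chi-squared variables. The proof of the main theorem consists of equation 1.1 and appendix A, and it uses no result from the earlier paper.

**1.1 The Geometry of Relearning.** A network with weight vector $\mathbf w\in\mathbb R^n$ maps an input $\mathbf x$ to $\mathbf w\cdot\mathbf x$. For $i=1,2$, a set $A_i$ of $n_i$ associations consists of an $n_i\times n$ matrix $\mathbf X_i$, whose rows are inputs, and a vector $\mathbf d_i$ of targets. The error on $A_i$ is $\|\mathbf X_i\mathbf w-\mathbf d_i\|^2$.

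Initial learning gives a vector $\mathbf w_0$, determined by $A_1$ and $A_2$, with zero error on both sets. Forgetting moves it to $\mathbf w_1=\mathbf w_0+\mathbf v$. Gradient descent on $A_2$ then leads to a vector $\mathbf w_2$ with zero error on $A_2$. The amount of recovery $\delta$ is the error on $A_1$ at $\mathbf w_1$ minus that at $\mathbf w_2$, and FLL is the event $\delta>0$.

Put $\mathbf a=\mathbf w_1-\mathbf w_2$ and $\mathbf b=\mathbf w_2-\mathbf w_0$, so that $\mathbf v=\mathbf a+\mathbf b$. Every gradient $2\mathbf X_2^T(\mathbf X_2\mathbf w-\mathbf d_2)$ lies in the row space of $\mathbf X_2$, and hence so does $\mathbf a$. Also, $\mathbf X_2\mathbf b=\mathbf 0$. Thus $\mathbf a$ and $\mathbf b$ are the orthogonal projections of $\mathbf v$ onto the row space and the kernel of $\mathbf X_2$, and

$$
\delta=\|\mathbf X_1(\mathbf a+\mathbf b)\|^2-\|\mathbf X_1\mathbf b\|^2
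=\|\mathbf X_1\mathbf a\|^2+2\,\mathbf X_1\mathbf a\cdot\mathbf X_1\mathbf b. \tag{1.1}
$$

This is a rewriting of equation A.21 of Stone and Jupp (2007). Its useful features are that the first term is a square and the second is linear in $\mathbf b$.

## 2 Methods

A random vector is *isotropic* if orthogonal transformations preserve its distribution. A nonzero isotropic vector has a uniformly distributed direction, independent of its length.

Throughout, $n_1,n_2\ge1$ and $n_1+n_2\le n$, and we assume the following.

1. $(\mathbf X_1,\mathbf d_1)$, $(\mathbf X_2,\mathbf d_2)$, and $\mathbf v$ are independent, and $\mathbf v$ is isotropic and almost surely nonzero.
2. Almost surely, the $n_1+n_2$ inputs are linearly independent and $\mathbf X_1\mathbf X_2^T\ne\mathbf 0$.

The second condition holds for the continuous distributions of Stone and Jupp, because the zero set of a nonzero polynomial has measure zero. We do not need $\mathbf X_2$ to be isotropic.

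In theorem 3, the inputs in $A_1$ are drawn independently. Stone and Jupp use this independence in their equation A.27, and the theorem is false without it (see appendix C).

## 3 Results

We keep the numbering of Stone and Jupp (2007). Theorems 1 and 3 are proved in appendix A. For completeness, theorems 2 and 4 are proved in appendix B.

**Theorem 1.** $P(\delta>0)>1/2$.

**Theorem 2.** *If each row of $\mathbf X_1$ is distributed as an isotropic vector $\mathbf x$ with $\mathrm E\|\mathbf x\|^2<\infty$, then*

$$
\mathrm E\big[\delta/n_1\,\big|\,\mathbf X_2,\|\mathbf v\|\big]=\frac{n_2}{n^2}\,\mathrm E\big[\|\mathbf x\|^2\big]\,\|\mathbf v\|^2. \tag{3.1}
$$

**Theorem 3.** *Let the rows of $\mathbf X_1$ be independent copies of an isotropic vector $\mathbf x$ with $\mathrm E\|\mathbf x\|^4<\infty$, and put $\gamma=\operatorname{var}(\|\mathbf x\|^2)/(\mathrm E\|\mathbf x\|^2)^2$. Then*

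$$
P(\delta>0)\ \ge\ \frac12+\frac12\cdot\frac{n_1n_2}{(n_1-1)(n_2+2)+4n(1+\gamma)}. \tag{3.2}
$$

*Consequently,*

$$
P(\delta>0)\ >\ 1-\frac{a_0+a_1\gamma}{n_1n_2(n+2)^2}, \tag{3.3}
$$

*where*

$$
\begin{aligned}
a_0&=2\{n_1(n+2)(n-n_2)+n(n-n_2)+n(n+2)(n-1)\},\\
a_1&=n^2(2n+n_2+6).
\end{aligned}
$$

*Both bounds also hold conditionally on $\mathbf X_2$ and $\|\mathbf v\|$.*

Inequality 3.3 is the bound stated by Stone and Jupp. Inequality 3.2 is strictly stronger for every admissible $n$, $n_1$, $n_2$, and $\gamma$, and its right-hand side always exceeds one half. It also gives

$$
P(\delta\le0)<\frac1{n_2}+\frac{2n(1+\gamma)}{n_1n_2}.
$$

Hence $P(\delta>0)\to1$ as $n\to\infty$ whenever $\gamma/n\to0$ and the proportions $n_1/n$ and $n_2/n$ stay bounded away from zero.

**Theorem 4.** *Suppose that $\mathbf X_1$ and $\mathbf v$ have finite second moments. Let $\delta'$ be the recovery on $A_1$ when relearning is replaced by learning a set $A_3$ that is distributed as $A_2$ and independent of $(A_1,A_2,\mathbf v)$. Then $\mathrm E[\delta']\le\mathrm E[\delta]$, with strict inequality if $A_3$ has a density.*

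## 4 Discussion

Like the original proof, ours uses the first two moments of $\delta$. The difference is that we first use the shape of its distribution. Under gaussian forgetting, this distribution is a mixture of gaussians with positive means, which yields

$$
P(\delta>0)\ \ge\ \frac12+\frac12\cdot\frac{(\mathrm E[\delta])^2}{\mathrm E[\delta^2]}. \tag{4.1}
$$

This inequality is strong enough that a rough upper bound on $\mathrm E[\delta^2]$ suffices. The trace formulas and the exact variance are then unnecessary, and theorem 1 is obtained along the way.

Some improvement on Chebyshev's inequality is in fact needed. The variance calculated by Stone and Jupp is too small (see appendix C). Once corrected, their argument still gives the large-network limit, but with weaker constants than those of inequality 3.3. Our proof shows that the constants they stated are nevertheless valid.

*Relation to Earlier Work.* The model, its description by projections, and the second-moment approach are due to Stone and Jupp (2007). Our conditional gaussian representation refines the reflection symmetry behind their theorem 1, and appendix B is a condensed version of their calculations of means. Later work applied FLL to evolution (Stone, 2007) and showed that the effect can be reversed if forgetting is caused by weight decay (Stone & Jupp, 2008). We know of no other proof of theorem 3.

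The tools behind inequality 4.1 are classical: the Mills ratio estimate for a gaussian tail, and the Cauchy–Schwarz argument that proves Cantelli's inequality. Inequality 4.1 halves Cantelli's bound on $P(\delta\le0)$. Comparable gains from assumptions on shape go back to Gauss (see Ion, Klaassen, & van den Heuvel, 2022), and we claim no novelty for the inequality itself.

Finally, $\delta=\mathbf X_1\mathbf a\cdot\mathbf X_1(\mathbf a+2\mathbf b)$, so FLL occurs when $\mathbf X_1$ preserves the sign of an inner product. For a gaussian matrix and fixed vectors, the probability of this is known exactly (Kabán & Durrant, 2017; Tadić, Becker, & Neville, 2024). We obtain the gaussian variable from the noise rather than the matrix, which leaves the distribution of input lengths arbitrary.

## Appendix A: The Probability of Free-Lunch Learning

We condition on $\mathbf X_2$ throughout this appendix.

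**A.1 Recovery Is Conditionally Gaussian.** By equation 1.1, the sign of $\delta$ depends on $\mathbf v$ only through its direction, which is uniform and independent of $(\|\mathbf v\|,\mathbf X_1)$. Therefore $P(\delta>0)$ is the same for every isotropic noise, with or without conditioning on $\|\mathbf v\|$. We may thus take $\mathbf v\sim N(\mathbf 0,\mathbf I_n)$.

Now $\mathbf a$ and $\mathbf b$ are standard gaussian vectors in orthogonal subspaces of dimensions $n_2$ and $n-n_2$, and $\mathbf a$, $\mathbf b$, and $\mathbf X_1$ are independent. Equation 1.1 shows that, given $\mathbf X_1$ and $\mathbf a$,

$$
\delta\sim N(s,\sigma^2),\qquad s=\|\mathbf X_1\mathbf a\|^2, \tag{A.1}
$$

for some $\sigma=\sigma(\mathbf X_1,\mathbf a)\ge0$. Since $\mathbf X_1\mathbf X_2^T\ne\mathbf 0$, the matrix $\mathbf X_1$ annihilates only a proper subspace of the row space of $\mathbf X_2$, so $s>0$ almost surely. A gaussian variable with positive mean is positive with probability greater than one half. This proves theorem 1.

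**A.2 A Second-Moment Inequality.** Let $Z$ be standard gaussian with density $\varphi$. For $t>0$, put $q=P(|Z|<t)$. Since $\varphi\ge\varphi(t)$ on $[-t,t]$,

$$
q\ \ge\ 2t\varphi(t)\ =\ 2t\int_t^\infty z\varphi(z)\,dz\ \ge\ t^2(1-q),
$$

and so $q\ge t^2/(1+t^2)$. Taking $t=s/\sigma$ gives

$$
2P(\delta>0\mid\mathbf X_1,\mathbf a)-1\ \ge\ \frac{s^2}{s^2+\sigma^2},
$$

which also holds if $\sigma=0$. Taking expectations and using the Cauchy–Schwarz inequality, we obtain

$$
2P(\delta>0)-1\ \ge\ \mathrm E\left[\frac{s^2}{s^2+\sigma^2}\right]
\ \ge\ \frac{(\mathrm E[s])^2}{\mathrm E[s^2+\sigma^2]}
\ =\ \frac{(\mathrm E[\delta])^2}{\mathrm E[\delta^2]}. \tag{A.2}
$$

**A.3 The Two Moments.** Rescaling $\mathbf X_1$ in equation 1.1 changes neither $\gamma$ nor the sign of $\delta$, so assume that $\mathrm E\|\mathbf x\|^2=n$. Let $\mathbf g\sim N(\mathbf 0,\mathbf I_n)$. Both $\mathbf x$ and $\mathbf g$ have uniform directions independent of their lengths. Hence, for a homogeneous polynomial $f$ of degree $k$,

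$$
\mathrm E[f(\mathbf x)]=\frac{\mathrm E\|\mathbf x\|^k}{\mathrm E\|\mathbf g\|^k}\,\mathrm E[f(\mathbf g)].
$$

The ratio is $1$ for $k=2$, and $\kappa=n(1+\gamma)/(n+2)$ for $k=4$.

In terms of the rows $\mathbf x_i$ of $\mathbf X_1$, equation 1.1 reads

$$
\delta=\sum_{i=1}^{n_1}Y_i,\qquad Y_i=(\mathbf x_i\cdot\mathbf a)^2+2(\mathbf x_i\cdot\mathbf a)(\mathbf x_i\cdot\mathbf b).
$$

For fixed orthogonal $\mathbf a$ and $\mathbf b$, the variables $\mathbf g\cdot\mathbf a$ and $\mathbf g\cdot\mathbf b$ are independent centered gaussians with variances $\|\mathbf a\|^2$ and $\|\mathbf b\|^2$. Therefore

$$
\mathrm E[Y_i\mid\mathbf v]=\|\mathbf a\|^2,\qquad
\mathrm E[Y_i^2\mid\mathbf v]=\kappa\left(3\|\mathbf a\|^4+4\|\mathbf a\|^2\|\mathbf b\|^2\right).
$$

The $Y_i$ are independent given $\mathbf v$, and $\|\mathbf a\|^2$ and $\|\mathbf b\|^2$ are independent chi-squared variables with $n_2$ and $n-n_2$ degrees of freedom. Thus, for $i\ne j$,

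$$
\begin{aligned}
\mathrm E[Y_i]&=n_2,\\
\mathrm E[Y_iY_j]&=\mathrm E\|\mathbf a\|^4=n_2(n_2+2),\\
\mathrm E[Y_i^2]&=\kappa n_2\{3(n_2+2)+4(n-n_2)\}\le4\kappa n_2(n+2)=4nn_2(1+\gamma).
\end{aligned}
$$

Summing gives

$$
\mathrm E[\delta]=n_1n_2,\qquad
\mathrm E[\delta^2]\le n_1n_2\{(n_1-1)(n_2+2)+4n(1+\gamma)\}.
$$

Substitution in inequality A.2 proves inequality 3.2.

**A.4 The Published Constants.** Put $N=n_1n_2$ and $D=2n_1-n_2-2+4n(1+\gamma)$. Then inequality 3.2 says that

$$
P(\delta\le0)\le\frac{n^2D/2}{n^2(N+D)}.
$$

We bound the denominator and the numerator using $4N\le(n_1+n_2)^2$. Since $4N\le n^2$ and $D\ge n+1$,

$$
n^2(N+D)\ \ge\ n^2N+4N(n+1)\ =\ N(n+2)^2.
$$

Since $4N\le n(2n_1+n_2)$, we have $n(2n_1-n_2)\le4n_1(n-n_2)$, and so

$$
n^2D/2\ <\ 2nn_1(n-n_2)+2n^3+2n^3\gamma\ \le\ a_0+a_1\gamma.
$$

The last comparison is term by term, using $n^2\le(n+2)(n-1)$ for $n\ge2$. This gives inequality 3.3 and completes the proof of theorem 3.

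## Appendix B: The Expected Amount of Recovery

Here $\mathbf v$ and $\mathbf X_1$ have their original distributions.

**B.1 Relearning.** Isotropy gives $\mathrm E[\mathbf x\mathbf x^T]=(\mathrm E\|\mathbf x\|^2/n)\mathbf I_n$. Since $\mathbf a\cdot\mathbf b=0$, equation 1.1 yields

$$
\mathrm E[\delta\mid\mathbf X_2,\mathbf v]=\frac{n_1}{n}\,\mathrm E\big[\|\mathbf x\|^2\big]\,\|\mathbf a\|^2.
$$

Given $\mathbf X_2$ and $\|\mathbf v\|$, each of the $n_2$ coordinates of $\mathbf a$ in an orthonormal basis of the row space has mean square $\|\mathbf v\|^2/n$. This proves theorem 2.

**B.2 Learning New Associations.** Learning $A_3=(\mathbf X_3,\mathbf d_3)$ projects $\mathbf w_1$ orthogonally onto $\{\mathbf w:\mathbf X_3\mathbf w=\mathbf d_3\}$. The result is $\mathbf w_0+\mathbf b'+\mathbf c$, where $\mathbf b'$ is the projection of $\mathbf v$ onto the kernel of $\mathbf X_3$ and

$$
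\mathbf c=\mathbf X_3^T(\mathbf X_3\mathbf X_3^T)^{-1}(\mathbf d_3-\mathbf X_3\mathbf w_0).
$$

Given the three sets of associations, $\mathbf c$ is fixed and $\mathbf b'$ has mean zero. Moreover, $(\mathbf X_1,\mathbf b')$ is distributed as $(\mathbf X_1,\mathbf b)$. Hence

$$
\mathrm E[\delta']=\mathrm E[\delta]-\mathrm E\|\mathbf X_1\mathbf c\|^2,
$$

where the value $-\infty$ is allowed. Since $\mathbf X_1\mathbf X_3^T\ne\mathbf 0$ almost surely, the equation $\mathbf X_1\mathbf c=\mathbf 0$ confines $\mathbf d_3$ to a proper affine subspace. This has probability zero if $A_3$ has a density, which proves theorem 4.

## Appendix C: Two Remarks on the Original Derivation

Neither remark is needed for the proofs above.

**C.1 The Variance.** Equation A.27 of Stone and Jupp (2007) contains, in our notation, the product $\|\mathbf a\|^2\|\mathbf a+2\mathbf b\|^2$. For $\|\mathbf v\|=1$, its mean is

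$$
\frac{n_2(n_2+2)+4n_2(n-n_2)}{n(n+2)}=\frac{n_2(4n-3n_2+2)}{n(n+2)}.
$$

Their equation A.31 has $2n-n_2+2$ in place of $4n-3n_2+2$.

As a check, take $n=2$ and $n_1=n_2=1$, with $\mathbf x$ and $\mathbf v$ uniform on the unit circle. In suitable coordinates, $\delta=x_1^2v_1^2+2x_1x_2v_1v_2$, so $\mathrm E[\delta]=1/4$ and $\mathrm E[\delta^2]=13/64$. The ratio $\operatorname{var}(\delta)/(\mathrm E[\delta])^2$ is therefore $9/4$, whereas their formula gives $7/4$.

**C.2 Independence of the Inputs.** Invariance of $\mathbf X_1$ under left and right orthogonal transformations is not by itself sufficient for inequality 3.3. Take $n_1=n_2=n/2$ and $\mathbf X_1=\mathbf g\mathbf h^T+\varepsilon\mathbf G$, where $\varepsilon>0$ and all entries of $\mathbf g\in\mathbb R^{n_1}$, $\mathbf h\in\mathbb R^n$, $\mathbf G$, and $\mathbf v$ are independent standard gaussians. This matrix has the stated invariance and a density. Its rows satisfy $1+\gamma\le3(1+2/n)$, so the right-hand side of inequality 3.3 tends to one as $n\to\infty$, uniformly in $\varepsilon$.

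However, for fixed $n$, as $\varepsilon\to0$,

$$
\delta\to\|\mathbf g\|^2(\mathbf h\cdot\mathbf a)(\mathbf h\cdot\mathbf a+2\,\mathbf h\cdot\mathbf b).
$$

The variables $\mathbf h\cdot\mathbf a$ and $\mathbf h\cdot\mathbf b$ are independent and have the same continuous symmetric distribution. With probability $1/4$, they have opposite signs and the second is larger in magnitude, which makes the limit negative. By Fatou's lemma, $\liminf_{\varepsilon\to0}P(\delta<0)\ge1/4$ for every even $n$.
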